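\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,booktabs,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill\rule{0.5em}{1.2ex}\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}_\varrho}
\newcommand{\ou}{\overline{u}}
\newcommand{\oE}{\overline{E}}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp growth conditions for the state-based solution of semilinear parabolic distributed optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an unconstrained tracking problem for the semilinear heat equation $\partial_tu-\Delta_xu+R(u)=z$, where $R$ is non-decreasing and locally Lipschitz up to a bounded continuous perturbation. The control is measured in the norm of $[H^{1,1/2}_{0;,0}(Q)]^*$ proposed by L\"oscher, Reichelt and Steinbach. Their state-based method computes the state from a linear equation in which $R$ does not occur, and we determine when this is justified. With $\varrho$ denoting the cost parameter, the linear state is optimal up to $O(\varrho)$ for every bounded target if and only if $\log_+|R(s)|=o(|s|^{1/2})$. Its $L^2$ distance to every global minimizer is then $O(\varrho^{1/2})$. The cost of a state is lower semicontinuous in $L^2$ if and only if $\log_+|R(s)|=o(|s|)$. For $R(s)=e^{as}-1$, $a>0$, we compute the relaxed problem. It contains a second, measure valued control, whose price is exactly $4\pi/a$ per unit mass. If $R$ is odd and not exponentially bounded, the infimum is zero for every target.
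\end{abstract}

\section{Introduction}
In an optimal control problem of tracking type one looks for a control of moderate cost whose state is close to a given target $\ou$, see, e.g., \cite{Tr}. If the control acts in the whole domain, it can be read off from the state equation, and its cost becomes a functional of the state. When the state equation is a linear isomorphism, this functional is a squared norm, and the state-based approach \cite{LLSY} selects an equivalent norm which is cheap to evaluate. For the heat equation, L\"oscher, Reichelt and Steinbach \cite{LRS} did this in the anisotropic Sobolev space $H^{1,1/2}_{0;0,}(Q)$. Their norm is induced by an operator $D$ which involves the modified Hilbert transformation of \cite{SZ}. The optimal state solves
\begin{equation}\label{linear}
u_\varrho+\varrho Du_\varrho=\ou ,
\end{equation}
and on tensor product meshes, uniform in time, this equation is solved in almost linear complexity. The control is obtained afterwards from the state equation. State constraints are added in \cite{LRS2}.

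One of the examples in \cite{LRS} is the turning wave \cite{CRT,LSTY1}, where the state equation contains a cubic reaction term $R(u)$. Since $R$ does not occur in \eqref{linear}, it can enter only through the control $z_\varrho=\partial_tu_\varrho-\Delta_xu_\varrho+R(u_\varrho)$. One linear solve thus gives a feasible pair for a non-convex problem. However, the cost is no longer a squared norm of the state, and the linear theory does not say whether this pair is close to optimal. We therefore ask which reaction terms may be ignored in this way.

For stronger control norms, the growth of a monotone reaction term is harmless. With controls in $L^2(Q)$, optimal controls exist without any growth condition \cite{CW}. With controls in $L^2(0,T;H^{-1}(\Omega))$, as in \cite{LSTY2}, testing with the state bounds the integral of $R(u)u$ by the cost. In the anisotropic setting this argument fails, since the energy does not control the half time derivative of the state. Existing work on half order time derivatives covers linear equations \cite{LM,LR,SZ} and quasilinear equations of power growth \cite{Fo}. Exponential absorption has been studied for measure data \cite{BMP,Ng,Va}, where a part of the data may be lost in a limit. Regularization error estimates for semilinear elliptic problems with control constraints are given in \cite{PW}. We are not aware of a comparison of \eqref{linear} with a semilinear problem, even for the cubic, or of growth conditions for controls in $[H^{1,1/2}_{0;,0}(Q)]^*$.

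We answer the question for reaction terms which are non-decreasing up to a bounded perturbation, see \eqref{R}, and for bounded targets. There are two thresholds, and neither depends on the space dimension. The solution of \eqref{linear} is optimal up to $O(\varrho)$ for all bounded targets if and only if $\log_+|R(s)|=o(|s|^{1/2})$. This includes the turning wave. Beyond this growth, a target which is switched on at some time can be followed more cheaply by making use of the reaction term. The cost is lower semicontinuous in $L^2(Q)$ if and only if $\log_+|R(s)|=o(|s|)$. For $R(s)=e^{as}-1$, the quadratic cost relaxes to its infimal convolution with $4\pi/a$ times the mass of a non-negative measure. So a measure valued control, which is usually put into the model in order to promote sparsity \cite{CK}, appears by itself.

The estimates rest on a representation of $H^{1,1/2}_{0;0,}(Q)$ by parabolic potentials, whose kernel we split in the manner of Hedberg \cite{He}, see also \cite{Ad}. Exponential integrability is obtained after subtracting a quadratic term, an idea known from \cite{CWW}. The counterexamples use Moser's logarithmic profiles \cite{Mo}. Without diffusion, the constant $4\pi$ is that of the Lebedev--Milin inequality, see \cite{OPS}.

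In Section \ref{S2} we formulate the problem and compare it with the linear one. Section \ref{S3} bounds the reaction term by the cost, and Section \ref{S4} derives from this the optimality of the linear state. In Section \ref{S5} we construct concentrating controls which show that the first threshold is sharp. The second threshold and the relaxed problem are the subject of Section \ref{S6}. Examples follow in Section \ref{S7}.

\section{A semilinear parabolic optimal control problem}\label{S2}
Let $\Omega\subset\R^n$, $n\ge1$, be a bounded Lipschitz domain, let $Q=\Omega\times(0,T)$, and write $\|\cdot\|_p$ for the norm in $L^p(Q)$. For $\ou\in L^2(Q)$ and $\varrho>0$ we minimize $\frac12\|u-\ou\|_2^2+\frac12\varrho\|z\|_Z^2$ subject to
\begin{equation}\label{state}
\partial_tu-\Delta_xu+R(u)=z\ \mbox{ in }Q,\quad u=0\ \mbox{ on }\partial\Omega\times(0,T),\quad u(\cdot,0)=0 .
\end{equation}
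Throughout the paper we assume
\begin{equation}\label{R}
R=R_0+R_1,\qquad
\begin{array}{l}
R_0\mbox{ locally Lipschitz and non-decreasing},\ R_0(0)=0,\\
R_1\mbox{ continuous and bounded}.
\end{array}
\end{equation}
The growth of $R$ is measured by $\gamma(s):=\log\max\{1,R_0(s),-R_0(-s)\}$, $s\ge0$, and by
\[
\alpha:=\limsup_{s\to\infty}\frac{\gamma(s)}{\sqrt s},\qquad
\beta:=\limsup_{s\to\infty}\frac{\gamma(s)}{s}.
\]
Both values lie in $[0,\infty]$ and do not depend on the splitting \eqref{R}. Constants $c$ depend at most on $\Omega$ and $T$. Constants $C$ may also depend on $R$ and on other fixed data, but never on $\varrho$.

Let $X:=H^{1,1/2}_{0;0,}(Q)$ and $Z:=[H^{1,1/2}_{0;,0}(Q)]^*$, and let $Y:=L^2(0,T;H^1_0(\Omega))$ with the norm $\|\nabla_x\cdot\|_2$. The operator $B:=\partial_t-\Delta_x:X\to Z$ is an isomorphism \cite{SZ}. Denote by $\Lambda$ the self-adjoint operator in $L^2(0,T)$ with eigenfunctions $\sin\omega_kt$ and eigenvalues $\omega_k=(\frac\pi2+k\pi)/T$, $k\ge0$. Its domain is $H^1_{0,}(0,T)=\{v\in H^1(0,T):v(0)=0\}$, and $\Lambda v$ has the same norm as $v'$. The operator of \cite{LRS} is $D=\Lambda-\Delta_x$. Its form domain $X$ is compactly embedded in $L^2(Q)$, and with the modified Hilbert transformation $\mathcal H_T$ the norms of \cite{LRS} are
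\[
\|u\|_D^2=\langle Du,u\rangle_Q=\langle\partial_tu,\mathcal H_Tu\rangle_Q+\|\nabla_xu\|_2^2,\qquad \|z\|_Z=\|B^{-1}z\|_D .
\]

Let $P_s$ be the Dirichlet heat semigroup in $\Omega$. For $s>0$ its kernel $p_s$ is smooth in the interior, continuous up to the boundary, and zero there. Moreover, see \cite{Da,Ou}, for $k=1,2$,
\begin{equation}\label{Gauss}
0\le p_s(x,x')\le\frac{e^{-|x-x'|^2/(4s)}}{(4\pi s)^{n/2}},\qquad
|\partial_s^kp_s(x,x')|\le c\,\frac{e^{-|x-x'|^2/(cs)}}{s^{k+n/2}} .
\end{equation}
Put $U_sf(t):=P_sf(t-s)$ for $t>s$, and $U_sf(t):=0$ otherwise. This is a semigroup of positive contractions in every $L^p(Q)$. The solution operator of the heat equation is $G:=\int_0^TU_s\,ds$. Through its kernel, $G$ also acts on finite measures on $Q_0:=\Omega\times[0,T)$. On $L^2(Q)$ it agrees with $B^{-1}$, and we write $Gf=B^{-1}f$ for $f\in Y^*\subset Z$ as well. Then
\begin{equation}\label{G}
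\|Gf\|_D\le c\,\|f\|_{Y^*},\qquad \|DGf\|_2\le\sqrt2\,\|f\|_2,
\end{equation}
the latter because $\|\partial_tGf\|_2^2+\|\Delta_xGf\|_2^2\le\|f\|_2^2$.

Fix a smooth non-increasing function $\chi$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Since $GU_r=\int_r^\infty U_s\,ds$, we have
\begin{equation}\label{split}
G=G_\varepsilon+GA_\varepsilon,\qquad
G_\varepsilon:=\int_0^\infty\chi(s/\varepsilon)U_s\,ds,\qquad
A_\varepsilon:=-\frac1\varepsilon\int_0^\infty\chi'(s/\varepsilon)U_s\,ds .
\end{equation}
The norm of $G_\varepsilon$ in $L^p(Q)$ is at most $2\varepsilon$, and the kernel of $G-G_\varepsilon$ is continuous on $\overline Q\times\overline Q$. Hence $G$ is compact in $L^1(Q)$, and its adjoint $G^*$ maps $L^\infty(Q)$ into $C_0(Q_0)$.

We read \eqref{state} as $u+GR(u)=B^{-1}z$. Thus the cost of a state $u\in L^2(Q)$ is
\[
E(u):=\|w\|_D^2\qquad\mbox{if }R(u)\in L^1(Q)\mbox{ and }w:=u+GR(u)\in X,
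\]
with the control $z=Bw$, and $E(u):=\infty$ otherwise. It remains to minimize
\[
\cJ(u):=\frac12\,\|u-\ou\|_2^2+\frac12\,\varrho\,E(u).
\]
This admits states outside of $X$. All competitors constructed below are bounded and belong to $X$, so the counterexamples do not depend on this convention.

Let $u_\varrho$ be the solution of \eqref{linear}, which we call the linear state, and let
\[
j_\varrho:=\frac12\,\|u_\varrho-\ou\|_2^2+\frac12\,\varrho\,\|u_\varrho\|_D^2=\frac12\,\varrho\,\langle D(I+\varrho D)^{-1}\ou,\ou\rangle_Q
\]
be the optimal value for $R=0$. By monotone convergence, $j_\varrho/\varrho\to\infty$ as $\varrho\to0$ if $\ou\notin X$.

\begin{lemma}\label{L:identity}
Let $\|\ou\|_\infty\le m$. Then $\|u_\varrho\|_\infty\le m$, the function $q_\varrho:=G^*Du_\varrho$ is bounded, and every $u$ with $E(u)<\infty$ satisfies
\begin{equation}\label{identity}
\cJ(u)=j_\varrho+\frac12\,\|u-u_\varrho\|_2^2+\frac12\,\varrho\,\|w-u_\varrho\|_D^2+\varrho\int_Qq_\varrho R(u).
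\end{equation}
Moreover, with $C=C(\Omega,T,R,m)$,
\begin{equation}\label{Jj}
|\cJ(u_\varrho)-j_\varrho|\le C\varrho .
\end{equation}
\end{lemma}

\begin{proof}
Let $\widetilde v$ be the extension of $v\in L^2(0,T)$ to $\R$ which is odd about $0$ and even about $T$. Then $e^{-s\Lambda}v$ is the convolution of $\widetilde v$ with the Poisson kernel. So $(I+\varrho D)^{-1}=\int_0^\infty e^{-s}e^{-\varrho s\Lambda}P_{\varrho s}\,ds$ is a contraction in $L^\infty(Q)$. In particular, $\varrho Du_\varrho=\ou-u_\varrho$ is bounded. When we expand both squares in $\cJ(u)$ about $u_\varrho$, the linear terms add up to $\varrho\langle Du_\varrho,w-u\rangle_Q=\varrho\int_Qq_\varrho R(u)$. This is \eqref{identity}. For \eqref{Jj} we take $u=u_\varrho$ and use \eqref{G}, which gives $\|GR(u_\varrho)\|_D\le C$ and $\|q_\varrho\|_2\le\sqrt2\|u_\varrho\|_2$.
\end{proof}

\noindent
Only the last term in \eqref{identity} can be negative. Its two factors are estimated in the next two sections.

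\section{Estimates in anisotropic Sobolev spaces}\label{S3}
We first write the elements of $X$ in terms of the parabolic potential
\[
Kg:=\int_0^T(\pi s)^{-1/2}\,U_sg\,ds .
\]

\begin{lemma}\label{L:rep}
There is a linear map $X\ni w\mapsto(g,f)\in L^2(Q)\times Y^*$ such that
\[
w=Kg+Gf,\qquad \|g\|_2^2+\|f\|_{Y^*}^2\le2\,\|w\|_D^2 .
\]
For $Q'=\Omega\times(0,T')$, $T'<T$, and $\varepsilon>0$ there holds
\begin{equation}\label{local}
\|g\|_{L^2(Q')}^2\le(1+\varepsilon)\|w\|_D^2+C(\varepsilon,T')\,\|w\|_2^2 .
\end{equation}
\end{lemma}

\begin{proof}
By orthogonality and density it is sufficient to consider $w=v(t)\phi(x)$, where $v\in H^1_{0,}(0,T)$, and where $\phi$ is a normalized Dirichlet eigenfunction with eigenvalue $\lambda$. Let $Fv$ be the even reflection of $v$ about $T$, extended by zero outside of $(0,2T)$. The function
\[
g_0(t):=\int_0^\infty(\pi s)^{-1/2}(Fv)'(t-s)\,ds
\]
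has the Fourier transform $\sqrt{i\tau}\,\widehat{Fv}$. Put $y(t):=Fv(t)-\int_0^\infty(\pi s)^{-1/2}e^{-\lambda s}g_0(t-s)\,ds$. Both $g_0$ and $y$ vanish for $t<0$, and $f_0:=y'+\lambda y$ has the Fourier transform
\[
(i\tau+\lambda)\Big(1-\frac{\sqrt{i\tau}}{\sqrt{i\tau+\lambda}}\Big)\widehat{Fv}
=\lambda\,\frac{\sqrt{i\tau+\lambda}}{\sqrt{i\tau+\lambda}+\sqrt{i\tau}}\,\widehat{Fv}.
\]
The two roots enclose an acute angle, so the last fraction has modulus at most one. With $g=g_0\phi$ and $f=f_0\phi$ in $Q$ we obtain $w=Kg+Gf$ and $\|f\|_{Y^*}^2\le2\|\nabla_xw\|_2^2$.

For $g$ we use the Heinz inequality \cite{Ka}: if $S_1,S_2$ are non-negative self-adjoint operators, $\|F\|\le\vartheta$, and $\|S_2Fv\|\le\vartheta\|S_1v\|$ on the domain of $S_1$, then $\|S_2^{1/2}Fv\|\le\vartheta\|S_1^{1/2}v\|$. With $S_1=\Lambda$, $S_2=|\partial_t|$ and $\vartheta=\sqrt2$ it gives $\|g\|_2^2\le2\langle\Lambda v,v\rangle$.

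On $(0,T')$, the function $g_0$ only depends on the values of $v$ in $(0,T')$. There we may replace $Fv$ by the zero extension of $\chi_0v$, where $0\le\chi_0\le1$ is smooth, $\chi_0=1$ on $(0,T')$, and $\chi_0(T)=0$. The Heinz inequality now applies with $\vartheta=1$ and $S_1=(1+\varepsilon)\Lambda+C$, and \eqref{local} follows.
\end{proof}

\noindent
Next we split $Kg$ into the heat potential of an integrable function and a remainder which is rarely large. Put $\ell_s:=\log(eT/s)$. We call $\kappa:[1,\infty)\to\R$ a weight if it is locally Lipschitz, $\inf\kappa>0$, and $\kappa(\ell)e^{\ell/2}$ is non-decreasing. With $\max\emptyset:=0$, define
\begin{align*}
\Psi_\kappa g&:=\int_0^TU_s\min\Big\{\frac{|g|}{\sqrt{\pi s}},\frac{\kappa(\ell_s)}s\Big\}\,ds,\\
b_\kappa(\xi)&:=\max\big\{\sqrt{\pi/s}\,:\,0<s\le T,\ \kappa(\ell_s)\sqrt{\pi/s}\le\xi\big\}.
\end{align*}

\begin{lemma}\label{L:threshold}
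Let $\kappa$ be a weight and $g\in L^2(Q)$. Then
\begin{equation}\label{distribution}
\Big|\Big\{\Psi_\kappa g>1+\int_1^\ell\kappa\Big\}\Big|\le4Te^{-\ell}\|g\|_2^2\qquad\mbox{for all }\ell\ge1,
\end{equation}
and there is $f_1\in L^1(Q)$ with
\[
|Kg-Gf_1|\le\Psi_\kappa g,\qquad \|f_1\|_1\le\frac2\pi\int_Q|g|\,b_\kappa(|g|).
\]
\end{lemma}

\begin{proof}
Let $s_0=Te^{1-\ell}$. The part of $\Psi_\kappa g$ with $s>s_0$ is at most $\int_1^\ell\kappa$. The other part has an $L^2$ norm of at most $2\sqrt{s_0/\pi}\,\|g\|_2$. Chebyshev's inequality gives \eqref{distribution}. Now let
\[
k(s,\xi):=\operatorname{sgn}(\xi)\,(\pi s)^{-1/2}\,\big(|\xi|-\kappa(\ell_s)\sqrt{\pi/s}\,\big)_+ ,
\]
so that $|Kg-\int_0^TU_sk(s,g)\,ds|\le\Psi_\kappa g$. The last factor of $k$ is non-decreasing in $s$, vanishes for small $s$, and is bounded by $|\xi|$. Where it is positive, the decreasing factor $(\pi s)^{-1/2}$ is at most $b_\kappa(|\xi|)/\pi$. Hence $\int_0^T|\partial_sk(s,\xi)|\,ds\le\frac2\pi|\xi|\,b_\kappa(|\xi|)$. So $f_1:=\int_0^TU_r\partial_rk(r,g)\,dr$ satisfies the stated bound, and
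\[
Gf_1=\int_0^T\!\!\int_r^TU_s\,\partial_rk(r,g)\,ds\,dr=\int_0^TU_sk(s,g)\,ds .
\]
\end{proof}

\noindent
The following estimate is standard for equations with integrable data, cf.\ \cite{BG}.

\begin{lemma}\label{L:test}
Let $y=Gf_2+Gf$ with $f_2\in L^1(Q)$ and $f\in Y^*$. Let $\theta$ be bounded, continuous, piecewise linear and non-decreasing, with $\theta(0)=0$. For $Q'=\Omega\times(0,T')$, $T'\le T$, there holds
\[
\int_{Q'}f_2\,\theta(y)\ge-\frac14\,\sup\theta'\;\|f\|_{Y^*}^2 .
\]
\end{lemma}

\begin{proof}
Write $f=-\operatorname{div}_xF$ with $\|F\|_2=\|f\|_{Y^*}$. For $f_2\in L^2(Q)$ we test the heat equation with $\theta(y)$. The time derivative gives a non-negative term, and therefore
\[
\int_{Q'}f_2\,\theta(y)\ge\int_{Q'}\theta'(y)\big(|\nabla_xy|^2-F\cdot\nabla_xy\big)\ge-\frac14\int_{Q'}\theta'(y)|F|^2 .
\]
The general case follows by approximating $f_2$ in $L^1(Q)$.
\end{proof}

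\begin{lemma}\label{L:tail}
Let $R_0(u)\in L^1(Q)$ and $|u+GR_0(u)-Kg-Gf|\le m_0$, where $g\in L^2(Q)$, $f\in Y^*$. Let $\kappa$ be a weight, $N\ge1$, and let $\Phi$ be an increasing function with
\begin{equation}\label{Phi}
\Phi(\ell)\ge m_0+1+\int_1^\ell\kappa,\qquad \gamma(3\Phi(\ell+1))\le\ell/2\qquad\mbox{for all }\ell\ge N.
\end{equation}
Then
\[
\int_{\{|u|>3\Phi(N)\}}|R_0(u)|\le\frac2\pi\int_Q|g|\,b_\kappa(|g|)+\frac{\|f\|_{Y^*}^2}{4\Phi(N)}+22\,Te^{-N/2}\|g\|_2^2 .
\]
\end{lemma}

\begin{proof}
With $f_1$ from Lemma \ref{L:threshold}, put $y:=G(f_1-R_0(u))+Gf$. Then $|u-y|\le\psi:=m_0+\Psi_\kappa g$. Let $k=\Phi(N)$, and let $\theta$ be the odd function which is zero on $[0,k]$, one on $[2k,\infty)$, and linear in between. We claim
\[
|R_0(u)|\,1_{\{|u|>3k\}}\le R_0(u)\theta(y)+2e^{\gamma(3\psi)}1_{\{\psi>k\}} .
\]
If $|u|>3\max\{k,\psi\}$, then $\theta(y)=\operatorname{sgn}u$. If $\psi\le k$ and $|u|\le3k$, the left hand side vanishes, and $u$ has the sign of $y$ wherever $\theta(y)\ne0$. In the remaining case we have $\psi>k$ and $|u|\le3\psi$, so $|R_0(u)|\le e^{\gamma(3\psi)}$. This proves the claim.

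Lemma \ref{L:test} gives $\int_QR_0(u)\theta(y)\le\|f_1\|_1+\|f\|_{Y^*}^2/(4k)$. Finally, we apply \eqref{distribution} and \eqref{Phi} on the sets $\{\Phi(N+i)<\psi\le\Phi(N+i+1)\}$ to obtain
\[
\int_{\{\psi>k\}}e^{\gamma(3\psi)}\le4T\|g\|_2^2\sum_{i=0}^\infty e^{-(N+i)/2}\le11\,Te^{-N/2}\|g\|_2^2 .
\]
\end{proof}

\noindent
Two choices of the weight now give the a priori estimates.

\begin{theorem}\label{T:apriori}
Let $E(u)<\infty$ and $w=u+GR(u)$.
\begin{itemize}
\item[(i)] If $\beta<\infty$, then $\|R(u)\|_1\le C(1+E(u))$. If $\beta=0$, then $R$ maps each sublevel set of $E$ to an equi-integrable set.
\item[(ii)] If $\alpha<\alpha_1<\infty$, and if $y\in X$ satisfies $\|y\|_\infty\le m$, then
\[
\int_Q|R_0(u)|\log_+|R_0(u)|\le576\,\alpha_1^2\,\|w-y\|_D^2+C(\Omega,T,R,\alpha_1,m).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $(g,f)$ represent $w-y$ as in Lemma \ref{L:rep}, where $y=0$ and $m=0$ in (i). Then Lemma \ref{L:tail} applies with $m_0=m+T\sup|R_1|$.

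(i) Take a constant weight $\kappa$ with $6\beta\kappa<1$, and $\Phi(\ell)=m_0+1+\kappa\ell$. Then \eqref{Phi} holds for all large $N$, and $b_\kappa(\xi)\le\xi/\kappa$. Hence
\[
\int_{\{|u|>3\Phi(N)\}}|R_0(u)|\le2\Big(\frac2{\pi\kappa}+\frac1{4\Phi(N)}+22\,Te^{-N/2}\Big)E(u).
\]
This gives the first assertion. For $\beta=0$ the factor in front of $E(u)$ can be made arbitrarily small, which gives the second.

(ii) Put
\[
\kappa_0=(12\alpha_1)^{-2},\qquad \kappa_N(\ell)=\kappa_0\max\{\ell,N^{3/2}\ell^{-1/2}\},\qquad \Phi(\ell)=3\kappa_0\ell^2 .
\]
For $\ell\ge N$ we have $\int_1^\ell\kappa_N\le2\kappa_0\ell^2$, and for large $\ell$ we have $\gamma(3\Phi(\ell+1))\le(\ell+1)/4$. So \eqref{Phi} holds with the weight $\kappa_N$ for all $N\ge N_0$, if $N_0$ is large. Moreover, $|R_0(u)|>e^{N/2}$ implies $|u|>3\Phi(N)$.

Fix $\xi$, and let $\ell_*$ be the value of $\ell_s$ at which the maximum in $b_{\kappa_{N_0}}(\xi)$ is attained. (If there is none, $b_{\kappa_N}(\xi)=0$ for all $N\ge N_0$.) Since $\kappa_N\ge\kappa_{N_0}$, every $s$ which competes in $b_{\kappa_N}(\xi)$ satisfies $\ell_s\le\ell_*$. Therefore
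\[
b_{\kappa_N}(\xi)\le\frac\xi{\kappa_0}\min\{\ell_*^{-1},\ell_*^{1/2}N^{-3/2}\},\qquad
\int_{N_0}^\infty b_{\kappa_N}(\xi)\,dN\le\frac{3\xi}{\kappa_0}.
\]
Integration of the estimate of Lemma \ref{L:tail} over $N\in(N_0,\infty)$ now gives
\[
\int_Q|R_0(u)|\big(2\log_+|R_0(u)|-N_0\big)_+\le2\Big(\frac6{\pi\kappa_0}+\frac1{12\kappa_0N_0}+44\,Te^{-N_0/2}\Big)\|w-y\|_D^2 .
\]
For large $N_0$ the factor on the right is at most $4/\kappa_0=576\alpha_1^2$. Where $|R_0(u)|\ge e^{N_0}$, the integrand on the left is at least $|R_0(u)|\log|R_0(u)|$. The rest of $Q$ contributes a constant.
\end{proof}

\begin{corollary}\label{C:existence}
If $\beta<\infty$, the sublevel sets of $E$ are relatively compact in $L^1(Q)$. If $\beta=0$, then $E$ is weakly sequentially lower semicontinuous in $L^2(Q)$, and $\cJ$ has a minimizer for all $\ou\in L^2(Q)$ and $\varrho>0$.
\end{corollary}

\begin{proof}
The first assertion follows from $u=w-GR(u)$, since $X\subset L^2(Q)$ and $G:L^1(Q)\to L^1(Q)$ are compact. Let $\beta=0$ and $u_k\rightharpoonup u$, with $E(u_k)$ convergent. For a subsequence, $w_k\rightharpoonup w$ in $X$ and $u_k\to u$ almost everywhere. By Vitali's theorem, $R(u_k)\to R(u)$ in $L^1(Q)$. Hence $w=u+GR(u)$ and $E(u)\le\lim E(u_k)$. The direct method gives a minimizer.
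\end{proof}

\section{Optimality of the linear state}\label{S4}
Theorem \ref{T:apriori} bounds the reaction term in $L\log L$. We therefore need that $q_\varrho$ is exponentially integrable, uniformly in $\varrho$.

\begin{lemma}\label{L:exp}
There is $c_0=c_0(\Omega,T)$ such that $\|\ou\|_\infty\le m$, $m>0$, implies
\[
\int_Q\exp\Big(\frac{|q_\varrho|}{c_0m}\Big)\le2\,|Q|\qquad\mbox{for all }\varrho>0 .
\]
\end{lemma}

\begin{proof}
We show that $DG$ is of weak type $(1,1)$, following the method of Duong and McIntosh \cite{DM}. With the extension $\widetilde v$ from the proof of Lemma \ref{L:identity},
\begin{equation}\label{Lambda}
\Lambda v(t)=\frac1\pi\int_0^\infty\frac{2\widetilde v(t)-\widetilde v(t+s)-\widetilde v(t-s)}{s^2}\,ds,
\end{equation}
as one checks for $\sin\omega_kt$. In $L^1(0,T)$ the numerator is bounded by $4\|v\|_{L^1}$. If $v(0)=v'(0)=0$, it is also bounded by $s^2(\|v''\|_{L^1}+|v'(T)|)\le2s^2\|v''\|_{L^1}$, where $v'(T)$ accounts for the kinks of $\widetilde v$. In this case, for every $\varepsilon>0$,
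\begin{equation}\label{interpolation}
\|\Lambda v\|_{L^1}\le\varepsilon\|v''\|_{L^1}+2\varepsilon^{-1}\|v\|_{L^1}.
\end{equation}

Let $\Pi=\Pi_x\times\Pi_t$ be the product of a cube of side $\sqrt\varepsilon$ and an interval of length $\varepsilon$, and let $\Pi^*=\Pi_x^*\times\Pi_t^*$ be the concentric box with sevenfold sides. For $f\in L^2(Q)$ supported in $\Pi$ we claim
\begin{equation}\label{off}
\|DG_\varepsilon f\|_{L^1(Q\setminus\Pi^*)}\le c\,\|f\|_1 .
\end{equation}
Put $v=G_\varepsilon f$, so that $\|v\|_1\le2\varepsilon\|f\|_1$. A time $t\notin\Pi_t^*$ has a distance of at least $\varepsilon$ from the temporal support of $v$. There $\Delta_xv=0$, and only $s\ge\varepsilon$ contributes to \eqref{Lambda}. This part of the norm is at most $c\varepsilon^{-1}\|v\|_1$. For $x\notin\Pi_x^*$, the kernel $\chi(s/\varepsilon)p_s(x,x')$ is only evaluated for $|x-x'|\ge\sqrt\varepsilon$. By \eqref{Gauss} and $\Delta_xp_s=\partial_sp_s$, we then have $v=\partial_tv=0$ at $t=0$, and
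\[
\int_0^T\!\!\int_{\Omega\setminus\Pi_x^*}\big(|\Delta_xv|+\varepsilon|\partial_t^2v|\big)\le c\,\|f\|_1 .
\]
With \eqref{interpolation} this proves \eqref{off}.

Now let $f\in L^2(Q)$ and $\lambda>0$. The Calder\'on--Zygmund decomposition gives disjoint dyadic boxes $\Pi_i$ of the above shape, with parameters $\varepsilon_i$, such that $f_i=f1_{\Pi_i}$ and $f_0=f-\sum f_i$ satisfy
\[
|f_0|\le\lambda,\qquad \|f_i\|_1\le c\lambda|\Pi_i|,\qquad \sum|\Pi_i|\le\|f\|_1/\lambda .
\]
Let $\mathcal M$ be the parabolic maximal operator, which is bounded in $L^2$, see \cite{St}. By \eqref{Gauss}, $\sup_{\Pi_i}A_{\varepsilon_i}^*\varphi\le c\inf_{\Pi_i}\mathcal M\varphi$ for $\varphi\ge0$. Hence
\[
\int_Q\varphi\sum A_{\varepsilon_i}|f_i|\le c\lambda\int_{\bigcup\Pi_i}\mathcal M\varphi\le c\,(\lambda\|f\|_1)^{1/2}\|\varphi\|_2 .
\]
So $f_*:=f_0+\sum A_{\varepsilon_i}f_i$ satisfies $\|f_*\|_2^2\le c\lambda\|f\|_1$. By \eqref{split}, $DGf=DGf_*+\sum DG_{\varepsilon_i}f_i$. We use \eqref{G} for the first term, and \eqref{off} outside of $\bigcup\Pi_i^*$ for the second, to conclude $|\{|DGf|>\lambda\}|\le c\|f\|_1/\lambda$.

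By the Marcinkiewicz theorem, the norm of $DG$ in $L^p(Q)$ is at most $c/(p-1)$ for $1<p\le3/2$. By duality and $\|u_\varrho\|_\infty\le m$, we get $\|q_\varrho\|_k\le ckm|Q|^{1/k}$ for $k\ge3$, and by H\"older's inequality for all $k\ge1$. It remains to sum the exponential series, with $c_0=2ec$.
\end{proof}

\noindent
We measure the loss caused by ignoring the reaction term by
\[
\Theta(\ou):=\limsup_{\varrho\to0}\frac{\cJ(u_\varrho)}{\inf\cJ}\in[1,\infty],\qquad \ou\in L^\infty(Q)\setminus X .
\]

\begin{theorem}\label{T:upper}
Assume \eqref{R} and $\alpha<\infty$, and put $c_1=2304\,c_0$. Then
\[
\Theta(\ou)\le1+c_1\alpha^2\|\ou\|_\infty\qquad\mbox{for all }\ou\in L^\infty(Q)\setminus X .
\]
Let $m>0$ satisfy $c_1\alpha^2m<1$, which is no restriction if $\alpha=0$. Then there is $C=C(\Omega,T,R,m)$ such that for $\|\ou\|_\infty\le m$ and all $\varrho>0$, every minimizer $u^*$ of $\cJ$ and its control $z^*$ satisfy
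\begin{equation}\label{main}
\cJ(u_\varrho)-\cJ(u^*)\le C\varrho,\qquad \|u^*-u_\varrho\|_2\le C\varrho^{1/2},\qquad \|z^*-z_\varrho\|_Z\le C,
\end{equation}
where $z_\varrho=Bu_\varrho+R(u_\varrho)$.
\end{theorem}

\begin{proof}
Let $\|\ou\|_\infty\le m$ and $\alpha_1>\alpha$. We use $\xi\eta\le e^\xi+\eta\log_+\eta$ for $\xi,\eta\ge0$, Lemma \ref{L:exp}, and Theorem \ref{T:apriori}. For $y=0$ and for $y=u_\varrho$ this gives
\[
\Big|\int_Qq_\varrho R(u)\Big|\le\frac14\,c_1\alpha_1^2m\,\|w-y\|_D^2+C .
\]
With $y=0$, \eqref{identity} implies $j_\varrho\le(1+c_1\alpha_1^2m)\inf\cJ+C\varrho$. The first assertion follows from \eqref{Jj} and $j_\varrho/\varrho\to\infty$. With $y=u_\varrho$ and $c_1\alpha_1^2m\le1$ we obtain
\[
\cJ(u)\ge j_\varrho+\frac12\,\|u-u_\varrho\|_2^2+\frac14\,\varrho\,\|w-u_\varrho\|_D^2-C\varrho .
\]
Since $\cJ(u^*)\le\cJ(u_\varrho)\le j_\varrho+C\varrho$ and $\|z^*-z_\varrho\|_Z=\|w^*-u_\varrho-GR(u_\varrho)\|_D$, this is \eqref{main}.
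\end{proof}

\noindent
Note that minimizers exist here, because $\alpha<\infty$ implies $\beta=0$.

\section{Concentrating controls}\label{S5}
A short peak in time has a small $H^{1/2}$ norm compared to its height. During such a peak the reaction term is large, and afterwards the state has dropped by some amount $J$. If this is done on fine stripes of volume fraction $\nu(x)/J$, diffusion turns the result into a jump of size $\nu(x)$. We now make this precise. A sequence of positive triples $(M,J,r)$, whose index we suppress, is called admissible if
\[
1\le J\le M,\quad J\to\infty,\quad r\,\big(M^2+|R_0(-2J)|\big)\to0,\quad \lambda:=\log\frac{r^5R_0(M)}J>0 .
\]
Its price per unit mass is
\[
\Gamma:=\frac{\pi\,(M+J+1)^2}{J\lambda}.
\]
Note that $G(\nu\otimes\delta_{t_0})$ equals $P_{t-t_0}\nu$ for $t>t_0$, and zero for $t<t_0$.

\begin{lemma}\label{L:peak}
Let $I_0\subset(0,T)$ be an open interval, $t_0\in I_0$, and $0\le\nu\in C^1_c(\Omega)$. Let $y\in L^\infty(Q)$ be Lipschitz in $x$, uniformly in $t$, in a neighborhood of $\operatorname{supp}\nu\times\{t_0\}$. Along an admissible sequence, from some index on, there are $\eta\in L^\infty(Q)$, vanishing for $t\notin I_0$, as well as $W\in X$ and $f\in Y^*$, such that
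\begin{equation}\label{peak}
\eta+G\big(R(y+\eta)-R(y)\big)=G(\nu\otimes\delta_{t_0})+W+Gf
\end{equation}
and
\[
\|W\|_D^2\le\Gamma\Big(\int_\Omega\nu+o(1)\Big)+o(1),\quad \|W\|_2+\|f\|_{Y^*}\to0,\quad \|\eta\|_2^2\le C\Big(M^2r+\frac1J\Big).
\]
The term $1/J$ can be omitted if $y=0$ for $t<t_0$.
\end{lemma}

\begin{proof}
\emph{The profile in time.} Let $\tau=r^5$, $I=(t_0-2\tau,t_0)$, and
\[
\zeta(t):=\min\Big\{1,\frac1\lambda\log_+\frac\tau{|t-t_0+\tau|}\Big\}.
\]
Then $\zeta=0$ outside of $I$, and $\zeta=1$ on an interval of length $2\tau e^{-\lambda}=2J/R_0(M)$. An expansion in $\sin\omega_kt$ shows that $\langle\Lambda\zeta,\zeta\rangle$ is the least Dirichlet integral of all extensions of $\zeta$ to $(0,T)\times(0,\infty)$ which vanish at $t=0$. The radial extension gives $\langle\Lambda\zeta,\zeta\rangle\le\pi/\lambda$.

Suppose that $v_i'=R_0(a_i-v_i)+d_i$ in $I$, $i=1,2$, with zero initial values. Where $v_1-v_2>\sup|a_1-a_2|$, monotonicity gives $(v_1-v_2)'\le|d_1-d_2|$. Hence
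\begin{equation}\label{comparison}
|v_1-v_2|\le\|a_1-a_2\|_{L^\infty(I)}+\|d_1-d_2\|_{L^1(I)} .
\end{equation}
For $\xi\ge0$ let $V_\xi'=R_0(\xi\zeta-V_\xi)$ in $I$, with zero initial value. Then $0\le V_\xi\le\xi$, and $V_\xi$ is continuous and non-decreasing in $\xi$. Take $\xi=M+J+1$. As long as $\zeta=1$ and $V_\xi\le J+1$, we have $V_\xi'\ge R_0(M)$. So $V_\xi$ reaches the value $J+1$. Below this value, $V_\xi'\ge-|R_0(-2J)|\ge-1/(2\tau)$, and thus $V_\xi(t_0)\ge J$. Consequently there is $H\le M+J+1$ with $V_H(t_0)=J$.

\emph{The profile in space.} Let $\phi(x):=\nu(x)/J-2\operatorname{dist}(x_1/r,\mathbb Z)$, and put
\[
S:=\{\phi>0\},\quad S':=\{0<\phi<r\},\quad h:=H\min\{1,\phi_+/r\},\quad W:=h(x)\zeta(t).
\]
Then $|\nabla h|\le CMr^{-2}$. On each half period in $x_1$, the function $\phi$ is monotone with $|\partial_1\phi|\ge1/r$, and so $|S'|\le Cr$. On a segment $|x_1-kr|\le r/2$, $k\in\mathbb Z$, with the other variables fixed, $S$ has a length between $r\min\nu/J$ and $r\max\nu/J$, the extrema being taken over the segment. So the integral of $J1_S-\nu$ over the segment is $O(r^2)$, and the integral of its modulus is $O(r)$. The primitive of $J1_S-\nu$ in $x_1$ is therefore $O(r)$, which gives
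\begin{equation}\label{stripes}
\|J1_S-\nu\|_{H^{-1}(\Omega)}\le Cr,\qquad J|S|=\int_\Omega\nu+O(r).
\end{equation}
The assertions on $W$ follow from $\|W\|_D^2\le H^2|S|\pi/\lambda+CM^2r^{-4}\tau$ and $\|W\|_2^2\le CM^2\tau$.

\emph{The state.} For each $x$ let $v(x,\cdot)$ solve
\[
\partial_tv=R_0(y+W-v)-R_0(y)\quad\mbox{in }I,\qquad v(x,t_0-2\tau)=0 .
\]
Then $0\le v\le h$, so that $v$ vanishes outside of $S\subset\operatorname{supp}\nu$. By \eqref{comparison}, $|\nabla_xv|\le CMr^{-2}$ and $|v(x,t)-V_{h(x)}(t)|\le C_y$, where $C_y=0$ if $y=0$ for $t<t_0$. Hence $v_0:=v(\cdot,t_0)$ satisfies
\begin{equation}\label{v0}
0\le v_0\le(J+C_y)1_S,\qquad |v_0-J1_S|\le C_y1_S+J1_{S'} .
\end{equation}
Let $\eta_0:=0$ before $I$, $\eta_0:=W-v$ in $I$, and $\eta_0:=P_{t-t_0}(\nu-v_0)$ for $t>t_0$. In other words,
\[
\eta_0=W+G(\nu\otimes\delta_{t_0})-G\big(1_I(\partial_tv-\Delta_xv)\big).
\]
From \eqref{stripes} and \eqref{v0},
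\[
\|\eta_0\|_2^2\le CM^2\tau+\frac12\|\nu-v_0\|_{H^{-1}(\Omega)}^2\le C\big(M^2r+C_y^2/J\big).
\]
Fix $\chi_0\in C_c^\infty(I_0)$ with $0\le\chi_0\le1$ and $\chi_0=1$ near $t_0$. Then $\eta:=\chi_0\eta_0=\eta_0+G(\chi_0'\eta_0)$ satisfies \eqref{peak} with
\[
f=\chi_0'\eta_0+1_I\big(\Delta_xv+R_1(y+\eta)-R_1(y)\big)+1_{\{t>t_0\}}\big(R(y+\eta)-R(y)\big).
\]

\emph{The residual.} The first two terms of $f$ tend to zero in $Y^*$, since $\tau M^2r^{-4}\to0$. For $t>t_0$, \eqref{v0} gives $-2J\le y+\eta\le C$. So the $L^2$ norm of the last term over $t_0<t<t_0+r^2$ is at most $Cr(1+|R_0(-2J)|)\to0$. The set $S$ is contained in the slabs $|x_1-kr|\le Cr/J$. By \eqref{Gauss} and \eqref{v0}, therefore,
\[
0\le P_sv_0\le(J+C_y)\,\frac{Cr}J\,\Big(\frac1r+\frac1{\sqrt s}\Big)\le C\qquad\mbox{for }s\ge r^2 .
\]
Thus $\eta$ is uniformly bounded for $t\ge t_0+r^2$. As $\eta\to0$ in $L^2(Q)$ and $R$ is continuous, the remaining part of $f$ tends to zero in $L^2(Q)$.
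\end{proof}

\noindent
Replacing $R(s)$ by $-R(-s)$ amounts to changing the signs of state and target. This symmetry is used in the choice of the parameters.

\begin{lemma}\label{L:parameters}
Let $p\in\{\frac12,1\}$ and $\gamma_p:=\limsup_{s\to\infty}\gamma(s)/s^p>0$. Possibly after replacing $R(s)$ by $-R(-s)$, there is an admissible sequence with
\[
\gamma(M)/M^p\to\gamma_p,\qquad r=e^{-\gamma(M)/10},\qquad \Gamma\le c_2M/\gamma(M),
\]
where $c_2$ is an absolute constant.
\end{lemma}

\begin{proof}
If $\gamma_p<\infty$, take any sequence $M\to\infty$ which realizes the upper limit. Otherwise take maximizers of $\gamma(s)/s^p$ over $[1,i]$, $i\to\infty$. In both cases the quotient at $M/1600$ is eventually at most twice the quotient at $M$. With $J=M/3200$ this gives $\gamma(2J)\le\gamma(M)/20$. For a subsequence, and after the replacement if necessary, $R_0(M)=e^{\gamma(M)}$. Now $r|R_0(-2J)|\le e^{-\gamma(M)/20}$. Since $\log M=o(\gamma(M))$, we also have $rM^2\to0$, and eventually $\lambda=\gamma(M)/2-\log J\ge\gamma(M)/3$.
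\end{proof}

\noindent
We can now show that the dependence on $\alpha$ and on the amplitude in Theorem \ref{T:upper} is sharp.

\begin{theorem}\label{T:lower}
Assume \eqref{R} and $0<\alpha\le\infty$. For one of the two signs, and for all $0\le\nu\in C^1_c(\Omega)$, $\nu\neq0$, the target $\ou=\pm\nu(x)1_{\{t>T/2\}}$ satisfies
\[
\Theta(\ou)\ge\frac{\alpha^2}{44\pi c_2}\,\frac{\int_\Omega\nu^2}{\int_\Omega\nu}\,.
\]
\end{theorem}

\begin{proof}
Take the sequence of Lemma \ref{L:parameters} with $p=\frac12$, and let $t_0=T/2$ and $\ou=-\nu1_{\{t>t_0\}}$. Then $\ou+G(\nu\otimes\delta_{t_0})=-G\Delta_x\ou$. We apply Lemma \ref{L:peak} with $y=\ou$. The state $u=\ou+\eta$ satisfies
\[
u+GR(u)=W+G\big(R(\ou)-\Delta_x\ou+f\big),
\]
so $E(u)\le2\|W\|_D^2+C$. For $\varrho:=M^2r\to0$ we eventually have
\[
\inf\cJ\le\varrho\Big(\frac{2c_2M}{\gamma(M)}\int_\Omega\nu+C\Big),\qquad \log\frac1\varrho\ge\frac{\gamma(M)}{11}.
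\]
The squared coefficients of $1_{\{t>T/2\}}$ in the normalized eigenbasis of $\Lambda$ are $1/(T\omega_k^2)$. When we drop the spatial gradient in the linear problem, we find
\[
j_\varrho\ge\frac\varrho{2T}\sum_{k=0}^\infty\frac1{\omega_k(1+\varrho\omega_k)}\int_\Omega\nu^2\ge\frac\varrho{2\pi}\log\frac1{\varrho\omega_0}\int_\Omega\nu^2 .
\]
By \eqref{Jj}, $\cJ(u_\varrho)\ge\varrho\,\big(\frac{\gamma(M)}{22\pi}\int_\Omega\nu^2-C\big)$. It remains to divide both bounds by $\varrho\gamma(M)$ and to use $\gamma(M)^2/M\to\alpha^2$.
\end{proof}

\begin{corollary}\label{C:first}
Under assumption \eqref{R} the following are equivalent:
\begin{itemize}
\item[(i)] $\log_+|R(s)|=o(|s|^{1/2})$ as $|s|\to\infty$, i.e., $\alpha=0$;
\item[(ii)] $\cJ(u_\varrho)-\inf\cJ=O(\varrho)$ as $\varrho\to0$, for every $\ou\in L^\infty(Q)$;
\item[(iii)] $\Theta(\ou)=1$ for every $\ou\in L^\infty(Q)\setminus X$.
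\end{itemize}
Moreover, $\Theta$ is finite on all of $L^\infty(Q)\setminus X$ if and only if $\alpha<\infty$.
\end{corollary}

\begin{proof}
Theorem \ref{T:upper} shows that (i) implies (ii). From (ii), \eqref{Jj} and $j_\varrho/\varrho\to\infty$ we get (iii). If $\alpha>0$, Theorem \ref{T:lower} with a large multiple of $\nu$ contradicts (iii). The last assertion follows from the same two theorems.
\end{proof}

\section{The relaxed optimal control problem}\label{S6}
Let $\oE$ be the lower semicontinuous envelope of $E$ in $L^2(Q)$. The infimum of $\cJ$ does not change when $E$ is replaced by $\oE$. If $\Gamma$ stays bounded, many small jumps act like an additional control.

\begin{lemma}\label{L:relax}
Suppose that there is an admissible sequence with $\limsup\Gamma\le\Gamma_*<\infty$. Let $u\in X\cap L^\infty(Q)$ be locally Lipschitz in $Q$, and let $0\le\mu\in L^2(Q)$. Then
\[
\oE(u)\le\|u+GR(u)+G\mu\|_D^2+\Gamma_*\|\mu\|_1 .
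\]
If $R$ is odd, this holds for all $\mu\in L^2(Q)$.
\end{lemma}

\begin{proof}
By density we may assume $0\le\mu\in C^1_c(Q)$. For a fine partition $0=t_0<\dots<t_N=T$, put
\[
\sigma(x,t):=\int_{t_{i-1}}^t\mu(x,s)\,ds\quad\mbox{for }t_{i-1}<t<t_i,\qquad \nu_i:=\sigma(\cdot,t_i-),
\]
where $\nu_N=0$. For $y:=u+\sigma$ we have
\[
w_N:=y+GR(y)+\sum_iG(\nu_i\otimes\delta_{t_i})=u+G\big(R(y)+\mu-\Delta_x\sigma\big)\in X .
\]
We apply Lemma \ref{L:peak} at $t_1,\dots,t_{N-1}$, with disjoint intervals. This gives
\[
E\Big(y+\sum_i\eta_i\Big)=\Big\|w_N+\sum_i(W_i+Gf_i)\Big\|_D^2 .
\]
Each $W_i$ tends to zero weakly in $X$. When we pass to the limit for one $i$ after the other, all mixed terms vanish, and $\oE(y)\le\|w_N\|_D^2+\Gamma_*\|\mu\|_1$. As the partition is refined, $\sigma$ and $\nabla_x\sigma$ tend to zero uniformly. So $y\to u$ in $L^2(Q)$, and $w_N\to u+GR(u)+G\mu$ in $X$.

If $R$ is odd, Lemma \ref{L:peak} also holds with $-\nu\otimes\delta_{t_0}$ in \eqref{peak}, by symmetry. We then approximate the positive and the negative part of $\mu$ separately, and use two partitions without common interior nodes.
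\end{proof}

\begin{theorem}\label{T:second}
Under assumption \eqref{R} the following are equivalent:
\begin{itemize}
\item[(i)] $\log_+|R(s)|=o(|s|)$ as $|s|\to\infty$, i.e., $\beta=0$;
\item[(ii)] $E$ is lower semicontinuous in $L^2(Q)$;
\item[(iii)] $\cJ(u_\varrho)-\inf\cJ=o(\varrho)$ as $\varrho\to0$, for every $\ou\in X\cap L^\infty(Q)$.
\end{itemize}
If $R$ is odd, then $\inf\cJ=0$ holds for all $\ou\in L^2(Q)$ and $\varrho>0$ if and only if $\beta=\infty$.
\end{theorem}

\begin{proof}
By Corollary \ref{C:existence}, (i) implies (ii). For $\ou\in X\cap L^\infty(Q)$, the spectral theorem gives $u_\varrho\to\ou$ in $X$ and $\|u_\varrho-\ou\|_2^2=o(\varrho)$. Since $u_\varrho$ is uniformly bounded, $2\cJ(u_\varrho)/\varrho\to E(\ou)$. On the other hand,
\[
\frac2\varrho\inf\cJ=\inf_u\Big[E(u)+\frac1\varrho\|u-\ou\|_2^2\Big]\to\oE(\ou).
\]
So (iii) means that $E=\oE$ on $X\cap L^\infty(Q)$, and it follows from (ii).

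Let $\beta>0$. Lemma \ref{L:parameters} with $p=1$ shows, up to the change of sign, that Lemma \ref{L:relax} applies with $\Gamma_*=c_2/\beta$. For $0\le\nu\in C_c^\infty(\Omega)$, $\nu\ne0$, put
\[
y_\varepsilon:=-\nu(x)\,\big[1-\chi\big((t-T/2)/\varepsilon\big)\big],\qquad \mu_\varepsilon:=-\partial_ty_\varepsilon\ge0 .
\]
Then $y_\varepsilon+G\mu_\varepsilon=-G\Delta_xy_\varepsilon$, so that $\oE(y_\varepsilon)$ stays bounded as $\varepsilon\to0$. But $E(y_\varepsilon)^{1/2}\ge\|y_\varepsilon\|_D-C\to\infty$, because the limit of $y_\varepsilon$ is not in $X$. Hence (iii) fails.

If $R$ is odd and $\beta=\infty$, we have $\Gamma_*=0$. For $u\in C_c^\infty(Q)$, the choice $\mu=-Bu-R(u)$ gives $\oE(u)=0$, and so $\oE=0$ in $L^2(Q)$. Conversely, if $\inf\cJ=0$ for all targets, then $\{E\le1\}$ is dense in $L^2(Q)$. For $\beta<\infty$ this contradicts Corollary \ref{C:existence}.
\end{proof}

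\noindent
For the exponential function, the price of the construction and the a priori estimate match exactly. Let $\mathfrak M_+$ be the set of finite non-negative Borel measures on $Q_0=\Omega\times[0,T)$.

\begin{theorem}\label{T:exp}
Let $R(s)=e^{as}-1$ with $a>0$. For $u\in L^2(Q)$ there holds
\begin{equation}\label{relaxed}
\oE(u)=\min_{\mu\in\mathfrak M_+}\Big[\|u+GR(u)+G\mu\|_D^2+\frac{4\pi}a\,\mu(Q_0)\Big],
\end{equation}
where the bracket is infinite unless $R(u)\in L^1(Q)$ and $u+GR(u)+G\mu\in X$. For all $\ou\in L^2(Q)$ and $\varrho>0$,
\[
\inf\cJ=\min\Big[\frac12\,\|u-\ou\|_2^2+\frac12\,\varrho\,\|z\|_Z^2+\frac{2\pi\varrho}a\,\mu(Q_0)\Big].
\]
This minimum is taken over $u\in L^2(Q)$ with $R(u)\in L^1(Q)$, $z\in Z$, and $\mu\in\mathfrak M_+$, subject to \eqref{state} with the right hand side $z-\mu$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Let $u_k\rightharpoonup u$ in $L^2(Q)$, with $E(u_k)=\|w_k\|_D^2$ convergent. By Theorem \ref{T:apriori} and Corollary \ref{C:existence} there is a subsequence such that $w_k\rightharpoonup w$ in $X$, $u_k\to u$ almost everywhere, and $R(u_k)$ converges weakly$^*$ in $C_0(Q_0)^*$. By Fatou's lemma, $R(u)\in L^1(Q)$, and this limit is $R(u)+\mu$ with $\mu\in\mathfrak M_+$. Since $G^*$ maps into $C_0(Q_0)$, we have $w=u+GR(u)+G\mu$. We claim
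\begin{equation}\label{defect}
\frac{4\pi}a\,\mu(Q_0)\le\lim\|w_k-w\|_D^2=\lim E(u_k)-\|w\|_D^2 .
\end{equation}

Let $(g_k,f_k)$ and $(g,f)$ represent $w_k$ and $w$ as in Lemma \ref{L:rep}. Fix $T'<T$, a constant weight $\kappa<1/a$, and $\xi>0$. Write $Q'=\Omega\times(0,T')$ and $g^\xi:=(|g|-\xi)_+$. By the inequality of the arithmetic and geometric means,
\[
\frac{g_k}{\sqrt{\pi s}}\le\frac\xi{\sqrt{\pi s}}+\frac{(g_k^\xi)^2}{4\pi\kappa}+\min\Big\{\frac{|g_k|}{\sqrt{\pi s}},\frac\kappa s\Big\}.
\]
We apply $U_s$ and integrate, to obtain
\[
u_k\le y_k+2\xi\sqrt{T/\pi}+\Psi_\kappa g_k,\qquad y_k:=G\Big(\frac{(g_k^\xi)^2}{4\pi\kappa}-R(u_k)\Big)+Gf_k .
\]
By \eqref{distribution}, $\exp(a\Psi_\kappa g_k)$ is bounded in $L^p(Q)$ for $1<p<1/(a\kappa)$. For each $N>0$, the functions $e^{au_k}1_{\{y_k\le N\}}$ are therefore equi-integrable. Since $y_k$ is bounded in $L^1(Q)$, Lemma \ref{L:test} with $\theta(y)=\min\{1,y_+/N\}$ gives
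\[
\int_{Q'\cap\{y_k>N\}}e^{au_k}\le\int_{Q'}\big(R(u_k)+1\big)\theta(y_k)\le\frac{\|g_k^\xi\|_{L^2(Q')}^2}{4\pi\kappa}+\frac CN .
\]
Let $\varphi\in C_c(\Omega\times[0,T'))$ with $0\le\varphi\le1$. By equi-integrability and convergence almost everywhere, $\limsup\int_{\{y_k\le N\}}\varphi e^{au_k}\le\int_Q\varphi e^{au}$. Hence
\[
\int\varphi\,d\mu=\lim\int_Q\varphi\,(e^{au_k}-e^{au})\le\frac1{4\pi\kappa}\limsup\|g_k^\xi\|_{L^2(Q')}^2+\frac CN .
\]
We have $g_k^\xi\le|g_k-g|+g^\xi$, and $w_k\to w$ in $L^2(Q)$. So \eqref{local} gives
\[
\limsup\|g_k^\xi\|_{L^2(Q')}\le\lim\|w_k-w\|_D+\|g^\xi\|_2 .
\]
We let $N\to\infty$, $\xi\to\infty$ and $\kappa\to1/a$, in this order, and take the supremum over $\varphi$ and $T'$. This proves \eqref{defect}.

\emph{Upper bound.} The sequence $J=M\to\infty$, $r=M^{-3}$, is admissible, with $\lambda=aM+O(\log M)$ and $\Gamma\to4\pi/a$. Let $R(u)\in L^1(Q)$, $\mu\in\mathfrak M_+$, and $w=u+GR(u)+G\mu\in X$. With $A_\varepsilon$ from \eqref{split}, put
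\[
y_\varepsilon:=A_\varepsilon u,\qquad \mu_\varepsilon:=A_\varepsilon\mu+A_\varepsilon R(u)-R(y_\varepsilon).
\]
The kernel of $A_\varepsilon$ is bounded, non-negative, smooth in the interior, and of mass at most one in each variable. So both functions are bounded, and $y_\varepsilon$ is smooth in $Q$. Since $R$ is convex and $R(0)=0$, Jensen's inequality gives $\mu_\varepsilon\ge0$. As $A_\varepsilon$ commutes with $G$,
\[
y_\varepsilon+GR(y_\varepsilon)+G\mu_\varepsilon=A_\varepsilon w .
\]
The semigroup $U_s$ is strongly continuous in $L^1(Q)$, $L^2(Q)$, $Y$ and $H^1_{0,}(0,T;L^2(\Omega))$, and by interpolation in $X$. Thus $y_\varepsilon\in X$, and as $\varepsilon\to0$ we have $A_\varepsilon w\to w$ in $X$, $y_\varepsilon\to u$ in $L^2(Q)$, and $A_\varepsilon R(u)\to R(u)$ in $L^1(Q)$. Fatou's lemma, applied to $R(y_\varepsilon)\ge-1$, shows $\limsup\|\mu_\varepsilon\|_1\le\mu(Q_0)$. Now Lemma \ref{L:relax} gives
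\[
\oE(u)\le\liminf\oE(y_\varepsilon)\le\|w\|_D^2+\frac{4\pi}a\,\mu(Q_0).
\]

To obtain \eqref{relaxed}, we apply \eqref{defect} to a sequence $u_k\to u$ with $E(u_k)\to\oE(u)$. For the last assertion we apply it to a weakly convergent minimizing sequence of $\cJ$.
\end{proof}

\section{Examples}\label{S7}
In the turning wave example of \cite{LRS}, the reaction term is $R(s)=s(s+1)(s-\frac14)$. It satisfies \eqref{R} with $\alpha=0$, and the target is bounded but not in $X$. For the choice $\varrho=h_x^2$ made there, where $h_x$ is the spatial mesh size, Theorem \ref{T:upper} gives
\[
\|u^*-u_\varrho\|_{L^2(Q)}\le C\,h_x
\]
for every global minimizer $u^*$ of the non-convex problem. The estimate of \cite{LRS} for the distance between the finite element state and the target is $O(h_x^s)$, $s<1/2$. So the error caused by ignoring the reaction term is of higher order than this bound. Since $\|z_\varrho\|_Z\to\infty$, the relative error of the control $z_\varrho$ tends to zero as well.

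All regimes occur in the family of odd functions with $R(s)=\exp(s^\vartheta)$ for $s\ge1$, and $R(s)=es$ for $0\le s\le1$. Table \ref{tab} collects the conclusions. By a step we mean a target as in Theorem \ref{T:lower}.

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
exponent & semilinear problem & linear state, $\ou\in L^\infty(Q)\setminus X$\\
\midrule
$0<\vartheta<\frac12$ & minimizers exist & $\Theta=1$, and \eqref{main} holds\\[1mm]
$\vartheta=\frac12$ & minimizers exist & $\Theta=1$ for small targets,\\
 & & $1<\Theta<\infty$ for large steps\\[1mm]
$\frac12<\vartheta<1$ & minimizers exist & $\Theta=\infty$ for all steps\\[1mm]
$\vartheta=1$ & $E$ is not lower semicontinuous & $\Theta=\infty$ for all steps\\[1mm]
$\vartheta>1$ & $\inf\cJ=0$ for all targets & $\Theta=\infty$\\
\bottomrule
\end{tabular}
\caption{Odd reaction terms of growth $\exp(|s|^\vartheta)$.}\label{tab}
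\end{table}

\section{Conclusions}
For reaction terms satisfying \eqref{R}, we have determined when the linear state-based equation of \cite{LRS} also solves the semilinear problem, up to $O(\varrho)$ and for all bounded targets. This is the case exactly for $\log_+|R(s)|=o(|s|^{1/2})$, and in particular for polynomial growth. From exponential growth on, the anisotropic cost is not lower semicontinuous. For $e^{as}-1$, the relaxed problem contains a measure valued control with an explicit weight.

All results concern the continuous problem without state or control constraints, and the comparison with the linear state requires a bounded target. For $0<\beta<\infty$ we have not decided for which targets the unrelaxed problem still has a minimizer. The relaxed cost for two-sided exponential growth, such as $R(s)=\sinh s$, also remains open. There the negative branch of $R$ works against a large jump before diffusion has spread it, so we expect a different constant.

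\end{document}
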